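# Agnostic selective sampling on a square-root scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the label complexity theorem of Dasgupta, Hsu, and Monteleoni. It covers their algorithm with its original threshold, every hypothesis class of finite VC dimension, and every data distribution. The idea is to measure error rates on a shifted square-root scale, on which (1) empirical frequencies are within 1 of their means and (2) the algorithm's data-dependent threshold lies between 2 and 3. Correctness, the error bound, and the location of the queries then each follow from one short chain of inequalities. We also prove the required uniform convergence bound, treating both tails at once. The only results quoted are Sauer's lemma and the Chernoff bound.

## Introduction

An active learner tries to match the accuracy of a supervised learner while paying for only some of the labels. The algorithm of Dasgupta, Hsu, and Monteleoni (2007), henceforth DHM, does this on a stream of noisy data. For each new point it fits two hypotheses, one forced to predict $+1$ there and one forced to predict $-1$. If one fits the past data much better, its prediction becomes a permanent constraint. Otherwise the label is requested. The main theorem of DHM says that after $m$ points the algorithm has the usual supervised error guarantee, having requested about $\theta(\nu m+d\log^2 m)$ labels. Here $d$ is the VC dimension, $\nu$ is the best error rate in the class, and $\theta$ is the disagreement coefficient.

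Two things make the analysis longer than this description suggests:

1. The threshold for "much better" depends on the square roots of the very errors being compared. Deviation bounds have the same form, so combining them produces implicit inequalities that must be solved.
2. The underlying normalized uniform convergence bound is needed in both directions, and its two tails are usually proved separately.

Both difficulties can be removed. Consider counting the occurrences of a rare event. A count with mean $100$ fluctuates by about $10$, and one with mean $10000$ by about $100$, but the square root of either fluctuates by about $1/2$. Accordingly, we replace each error rate $p$ by
$$\phi_n(p)=\sqrt{1+4p/\beta_n^2},$$
where $\beta_n$ is the algorithm's confidence parameter after $n$ points. On this scale:

- passing between an empirical frequency and its mean costs at most $1$;
- the algorithm never acts on a gap of at most $2$, and always acts on a gap above $3$.

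Bounds now combine by adding integers. For instance, the algorithm never discards the best hypothesis because comparing it with a rival involves two frequencies, and $1+1\le 2$. For the second difficulty, we symmetrize with the hyperbolic cosine, which makes the relevant statistic convex everywhere and covers both tails together.

In summary, we obtain the guarantees of DHM from a single event of probability $1-\delta$, with a proof that includes the uniform convergence bound they quote. Their statement needs two small corrections, which we point out where they arise: a misprint in the definition of $\theta$, and a degenerate range in which the final tail bound is false.

### Related work

Querying only where plausible hypotheses disagree goes back to Cohn, Atlas, and Ladner (1994). Balcan, Beygelzimer, and Langford (2006) made this strategy tolerate noise, and Hanneke (2007) introduced the disagreement coefficient to count its queries.

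The closest work is the analysis in DHM; see also Hsu (2010). We keep its induction showing that the best hypothesis survives, its splitting of an error difference into two frequencies, and its observation that inferred labels cancel in such differences. We dispense with its deviation bound for pairs of hypotheses and the transfer of that bound to inferred labels (their Lemma 2 and Corollary 1). Their Lemma 4, whose proof is deferred to a technical report and which costs a second $\delta$, is replaced together with their Lemma 5 by our Lemma 4.

Later work obtains other guarantees by changing the algorithm. Hanneke (2011, 2014) analyzes variants that adapt to low noise. Beygelzimer, Hsu, Langford, and Zhang (2010) use importance weights in place of hard constraints. Our subject is the original algorithm.

The shifted square root is a classical variance-stabilizing transformation (Anscombe, 1948), and binomial tail bounds on the square-root scale go back to Okamoto (1959). Our Lemma 1 is a form of the Vapnik–Chervonenkis relative deviation inequality (see Anthony and Shawe-Taylor, 1993). Its proof follows Portier (2026), who applies Jensen's inequality to the exponential of the same statistic. That exponential is not convex everywhere, so he needs a calculus lemma, two tail arguments, and a separate treatment of events missed by the sample. The hyperbolic cosine avoids these steps. The device of writing a normalized deviation as a supremum of linear functions appears in Panchenko (2003). What we add to these ingredients is that shortcut and the observation that one change of scale flattens both the sampling error and the DHM threshold.

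## Preliminaries

### Learning framework and uniform convergence

The examples $(x_1,y_1),(x_2,y_2),\ldots$ are i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D_{\mathcal X}$. The learner sees $y_n$ only if it asks. The class $\mathcal H$ has finite VC dimension $d\ge1$ (if $d=0$ there is one hypothesis and nothing is queried). Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$. As in DHM, some $h^*\in\mathcal H$ attains the minimum error $\nu$, and suprema over the class are assumed measurable. Fix $\delta\in(0,1)$. Logarithms are natural.

For a family $\mathcal A$ of events or hypotheses, $\mathcal S(\mathcal A,n)$ is the largest number of patterns it induces on $n$ points. We use two standard facts.

- **Sauer's lemma** (Sauer, 1972): $\mathcal S(\mathcal H,n)\le(n+1)^d$.
- **Chernoff bound** (Mitzenmacher and Upfal, 2005, Chapter 4): if $M$ is a sum of independent $\{0,1\}$-valued variables and $\mathbb EM\le L$, then $\Pr[M>(1+\gamma)L]\le e^{-\gamma^2L/3}$ for $0<\gamma\le1$.

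**Lemma 1.** *Let $\mathcal A$ be a family of events, and let $P_n$ be the empirical distribution of $n$ independent draws from $P$. Let $t>0$ and $\phi(p)=\sqrt{1+np/t}$. With probability at least $1-2\mathcal S(\mathcal A,2n)e^{-t}$,*
$$|\phi(P_n(A))-\phi(P(A))|\le1\qquad\text{for all }A\in\mathcal A.$$

*Proof.* For $u,v\ge0$ put $W(u,v)=(u-v)/\sqrt{u+v}$, with $0/0=0$. Let $s=\sqrt{2t}$ and $F=\cosh(sW)$. The function $W^2=\sup_{\lambda\in\mathbb R}\{2\lambda(u-v)-\lambda^2(u+v)\}$ is convex. So is $F$, being a power series in $W^2$ with nonnegative coefficients.

Let $K_A$ and $K'_A$ count the points of $A$ in the sample $z_1,\dots,z_n$ and in an independent copy $z'_1,\dots,z'_n$. Then
$$\mathbb E\sup_A F(K_A,nP(A))\ \le\ \mathbb E\sup_A F(K_A,K'_A)\ \le\ \mathcal S(\mathcal A,2n)\,e^{t}.$$
The first inequality is Jensen's. For the second, swap each pair $z_i,z_i'$ according to an independent fair sign $\sigma_i$, which preserves the joint law. Given the $2n$ points, $W(K_A,K'_A)$ becomes $\sum_i\sigma_iw_i$, where
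$$w_i=\frac{\mathbb 1_A(z_i)-\mathbb 1_A(z_i')}{\sqrt{K_A+K_A'}},\qquad \sum_i w_i^2\le1.$$
At most $\mathcal S(\mathcal A,2n)$ vectors $w$ occur, and each has $\mathbb E_\sigma\cosh(s\sum_i\sigma_iw_i)=\prod_i\cosh(sw_i)\le e^{s^2/2}=e^t$. Now bound the supremum by the sum over these vectors.

If $|W|>s$, then $F>e^{2t}/2$. So by Markov's inequality, with the stated probability, $|W(K_A,nP(A))|\le s$ for all $A$. With $u=K_A/t$ and $v=nP(A)/t$, this says $(u-v)^2\le2(u+v)$. Hence $(u-v-1)^2\le1+4v\le4(1+v)$, which gives $1+u\le(1+\sqrt{1+v})^2$. The same holds with $u$ and $v$ exchanged. Take square roots. ∎

### Disagreement coefficient

Let $\rho(h,h')=\Pr[h(x)\ne h'(x)]$. The disagreement coefficient compares the radius of a $\rho$-ball around $h^*$ with the mass of the points on which that ball is not unanimous.

**Definition 1.** *For $r,\varepsilon>0$, let*
$$\mathrm{DIS}(r)=\{x:\ h(x)\ne h^*(x)\text{ for some }h\in\mathcal H\text{ with }\rho(h,h^*)\le r\},$$
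$$\theta(\mathcal D,\mathcal H,\varepsilon)=\sup_{r\ge\nu+\varepsilon}\frac{\mathcal D_{\mathcal X}(\mathrm{DIS}(r))}{r}.$$

Definition 2 of DHM prints an infimum here, which would always be zero. Their proofs use the supremum.

## Agnostic selective sampling

### The algorithm

After $n$ rounds, each point seen so far lies in one of two multisets: $\hat S_n$, with an inferred label, or $T_n$, with a requested label. Let $V_n$ be the set of hypotheses consistent with $\hat S_n$, and let $e_n(h)$ be the empirical error of $h$ on $\hat S_n\cup T_n$. Within $V_n$, minimizing $e_n$ is the same as minimizing the error on $T_n$. Put
$$\beta_n^2=\frac4n\log\frac{8(n^2+n)\,\mathcal S(\mathcal H,2n)^2}{\delta}.$$

> **Algorithm 1** (DHM). Start with $\hat S_0=T_0=\emptyset$. For $n=0,\dots,m-1$:
>
> 1. For each $y\in\{\pm1\}$, let $h_y$ minimize $e_n$ over $\{h\in V_n:h(x_{n+1})=y\}$, if this set is nonempty.
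> 2. Infer the label $y$, adding $(x_{n+1},y)$ to $\hat S$, if $h_{-y}$ does not exist or if
> $$e_n(h_{-y})-e_n(h_y)>\Delta_n:=\beta_n^2+\beta_n\Big(\sqrt{e_n(h_{+1})}+\sqrt{e_n(h_{-1})}\Big).$$
> 3. If no label is inferred, request $y_{n+1}$ and add $(x_{n+1},y_{n+1})$ to $T$.
>
> Output a minimizer $h_f$ of $e_m$ over $V_m$.

In the first round there are no errors to compare, so we set $e_0=0$ and $\Delta_0=\infty$.

We assume $m\ge2$. Then $8(m^2+m)\le m^6$ and, by Sauer's lemma, $\mathcal S(\mathcal H,2m)\le m^{3d}$. Thus
$$m\beta_m^2\le48\,(d\log m+\log(1/\delta)).\tag{1}$$

### Bounds for error differences

**Definition 2.** *Let $a(h)$ be the probability that $h$ is wrong and $h^*$ is right, and $b(h)$ the probability that $h^*$ is wrong and $h$ is right. Let $a_n(h)$, $b_n(h)$, $\nu_n$ be the empirical versions of $a(h)$, $b(h)$, $\nu$ on the first $n$ examples with their true labels, whether requested or not.*

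We omit $h$ when it is clear. By definition,
$$a-b=\mathrm{err}(h)-\nu\ge0,\qquad a+b=\rho(h,h^*),\qquad b\le\nu.\tag{2}$$
If $h,h^*\in V_n$, then both fit all the inferred labels, so they can disagree in the sample only on $T_n$. Therefore
$$e_n(h)=a_n+c,\qquad e_n(h^*)=b_n+c\le\nu_n,\tag{3}$$
where $nc\ge0$ counts the examples of $T_n$ on which both are wrong.

Recall the scale $\phi_n(p)=\sqrt{1+4p/\beta_n^2}$, which is increasing and concave. Call the stream *good* if, for all $n\ge1$ and $h\in\mathcal H$,
$$|\phi_n(a_n)-\phi_n(a)|\le1,\qquad|\phi_n(b_n)-\phi_n(b)|\le1,\qquad|\phi_n(\nu_n)-\phi_n(\nu)|\le1.$$

**Corollary 1.** *The stream is good with probability at least $1-\delta$.*

*Proof.* The events in Definition 2 induce at most $3\mathcal S(\mathcal H,2n)$ patterns on $2n$ examples. By Lemma 1 with $t=n\beta_n^2/4$, the failure probability at time $n$ is at most $\delta/(n^2+n)$. These bounds sum to $\delta$. ∎

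On the same scale, the algorithm's threshold is nearly constant.

**Lemma 2.** *Let $n\ge1$, $u,v\ge0$, and $\Delta=\beta_n^2+\beta_n(\sqrt u+\sqrt v)$. Then*
$$\phi_n(u)\le\phi_n(v)+2\quad\Longrightarrow\quad u-v\le\Delta\quad\Longrightarrow\quad\phi_n(u)\le\phi_n(v)+3.$$

*Proof.* Put $q=\frac14\beta_n^2(\phi_n(u)+\phi_n(v))$, so that $u-v=q\,(\phi_n(u)-\phi_n(v))$. Add the inequalities $\sqrt{1+z^2}\le1+z\le\frac32\sqrt{1+z^2}$ at $z=2\sqrt u/\beta_n$ and $z=2\sqrt v/\beta_n$, and multiply by $\beta_n^2/2$. The result is $2q\le\Delta\le3q$. ∎

### Correctness and fall-back analysis

**Lemma 3.** *On a good stream, $h^*\in V_n$ for all $n\le m$.*

*Proof.* We have $V_0=\mathcal H$. Suppose $h^*\in V_n$ and let $y=h^*(x_{n+1})$. Then $h_y$ exists and $e_n(h_y)\le e_n(h^*)$. We must show that $-y$ is not inferred. This is clear if $n=0$ or if $h_{-y}$ does not exist. Otherwise take $h=h_{-y}$. Since $b\le a$,
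$$\phi_n(b_n)\le\phi_n(b)+1\le\phi_n(a)+1\le\phi_n(a_n)+2.$$
The inequality between the two ends survives adding $c\ge0$ to both arguments: by monotonicity if $b_n\le a_n$, and by concavity otherwise. So (3) gives $\phi_n(e_n(h_y))\le\phi_n(e_n(h^*))\le\phi_n(e_n(h_{-y}))+2$. By Lemma 2, $-y$ is not inferred. ∎

**Theorem 1.** *On a good stream, $\mathrm{err}(h_f)\le\nu+2\beta_m^2+2\beta_m\sqrt\nu$.*

*Proof.* Take $h=h_f$. Lemma 3 gives $e_m(h)\le e_m(h^*)$, so $a_m\le b_m$ by (3). Hence
$$\phi_m(a)\le\phi_m(a_m)+1\le\phi_m(b_m)+1\le\phi_m(b)+2.$$
Squaring gives $a-b\le\beta_m^2(1+\phi_m(b))\le2\beta_m^2+2\beta_m\sqrt b$. Now use (2). ∎

Substituting (1) gives the error bound in Theorem 1 of DHM.

### Label complexity analysis

On a good stream, the queries are confined to regions that do not depend on the data.

**Lemma 4.** *On a good stream, for $1\le n<m$, every value of $x_{n+1}$ that would cause a request lies in $\mathrm{DIS}(3\nu+13\beta_n^2)$.*

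*Proof.* Fix such a value $x$, let $y=h^*(x)$, and take $h=h_{-y}$. This hypothesis exists, and $e_n(h)-e_n(h_y)\le\Delta_n$, because no label is inferred. By Lemma 3 and (3), $a_n\le e_n(h)$ and $e_n(h_y)\le e_n(h^*)\le\nu_n$. Using Lemma 2 in the middle step,
$$\phi_n(a)\le\phi_n(e_n(h))+1\le\phi_n(e_n(h_y))+4\le\phi_n(\nu)+5.$$
Thus $\phi_n(a)^2\le2\phi_n(\nu)^2+50$, so $a\le2\nu+13\beta_n^2$. By (2), $\rho(h,h^*)\le3\nu+13\beta_n^2$, while $h(x)\ne h^*(x)$. ∎

Let $N$ be the number of requests. Let $p_n$ be the conditional probability of requesting $y_n$, given the first $n-1$ examples. The "expected number of labels" that DHM bound with high probability is $\sum_np_n$. We bound both this sum and the expectation of $N$ over good streams.

**Theorem 2.** *Let $\theta=\theta(\mathcal D,\mathcal H,3\beta_m^2+2\beta_m\sqrt\nu)$ and $\Lambda=d\log^2m+\log(1/\delta)\log m$. There is an absolute constant $c_1$ with the following property. For any $c_2\ge1$, set*
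$$L=\begin{cases}1+c_1c_2\,\theta\Lambda&\text{if }\nu\le(c_2-1)\beta_m^2,\\ 1+c_1\theta\,(\nu m+\Lambda)&\text{otherwise.}\end{cases}$$

1. *On a good stream, and hence with probability at least $1-\delta$, the output satisfies Theorem 1 and $\sum_{n=1}^mp_n\le L$. Also $\mathbb E\big[N\,\mathbb 1[\text{good}]\big]\le L$.*
2. *For every $\delta'\in(0,1)$,*
$$\Pr\Big[\text{good and }N>L+\sqrt{3L\log(1/\delta')}\Big]\le\max\{\delta',e^{-L/3}\}.$$

*Proof.* Let $K=m\beta_m^2$ and $r_n=3\nu+13K/n$ for $1\le n<m$. Since $n\beta_n^2$ increases with $n$, we have $\beta_n^2\le K/n$. So on a good stream, Lemma 4 gives
$$N\le M:=1+\sum_{n=1}^{m-1}\mathbb 1[x_{n+1}\in\mathrm{DIS}(r_n)]\qquad\text{and}\qquad\sum_{n=1}^mp_n\le\mathbb EM.$$
Also $r_n\ge3\nu+13\beta_m^2\ge\nu+3\beta_m^2+2\beta_m\sqrt\nu$, so the definition of $\theta$ applies to each $r_n$. Using $\sum_{n<m}1/n\le2\log m$,
$$\mathbb EM\le1+\theta\sum_{n=1}^{m-1}r_n\le1+\theta\,(3\nu m+26K\log m).$$
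By (1), $K\log m\le48\Lambda$. If $\nu\le(c_2-1)\beta_m^2$, then also $3\nu m\le26(c_2-1)K\log m$. In both cases $\mathbb EM\le L$ with $c_1=26\cdot48$, which proves part 1.

The terms of $M$ are independent, because the regions $\mathrm{DIS}(r_n)$ are fixed. Part 2 is the Chernoff bound with $\gamma=\min\{1,\sqrt{3\log(1/\delta')/L}\}$. ∎

**Comparison with the original tail bound.** DHM assert $N\le L+\sqrt{3L\log(1/\delta')}$ with total failure probability $2\delta+\delta'$. Theorem 2 gives this whenever $e^{-L/3}\le\delta+\delta'$. In particular, it gives it for every $\delta'$ if $\theta\ge1$, since then $L\ge3\log(1/\delta)$. And $\theta\ge1$ unless the entire class lies within distance $\nu+3\beta_m^2+2\beta_m\sqrt\nu$ of $h^*$: for any $h$ farther away, take $r=\rho(h,h^*)$ in Definition 1.

Some such proviso is necessary. Let $\mathcal X=\{0,1\}$ with $\Pr[x=1]=1/m$, and let all labels be $+1$. Let $\mathcal H$ consist of $h^*\equiv+1$ and the hypothesis that differs from it only at $1$. Take $\delta=\delta'=e^{-m}$. Then every $\Delta_n$ exceeds $1$, so every occurrence of the point $1$ is queried. Here $\theta\le1/m$, so for any fixed $c_1,c_2$ the asserted bound on $N$ is some $k=O(\sqrt{m\log m})$. But the first $\lfloor k\rfloor+1$ points all equal $1$ with probability at least $m^{-k-1}=e^{-o(m)}$, which exceeds $2\delta+\delta'$ for large $m$.

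## Conclusion and future work

The guarantees of the DHM algorithm follow from two properties of the scale $\phi_n$:

1. sampling moves each relevant frequency by at most $1$, and
2. the algorithm's threshold lies between $2$ and $3$.

The formula for $\Delta_n$ enters the proofs only through Lemma 2. Any rule whose threshold on this scale lies between $2$ and a fixed constant therefore has the same guarantees, with a different $c_1$. It would be interesting to know whether a change of scale also shortens the analysis of importance-weighted active learning, where the variance depends on the learner's own query probabilities.
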